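\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{iexample}{Example}
\newtheorem*{rexample}{Example (cont'd)}
\newcommand{\pluseq}{\mathrel{+}=}
\newcommand{\act}[2]{\langle\{#1\},\{#2\}\rangle}
\newcommand{\pat}{{\prec}}
\newcommand{\ttt}{\texttt}

\title{Completeness Thresholds for Numeric Planning with Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we use the causal graph of a numeric planning problem to determine how large a bound its pattern encoding needs. We first consider restricted problems, whose conditions compare a variable with a constant and whose effects add or assign constants. Call a variable a coupled counter if some action increments it and has another effect too. We prove that, if no strongly connected component contains two coupled counters, every solvable problem has an optimal plan within bound $O(N^k)$. Here $N$ bounds the constants, $k$ is the largest number of coupled counters along a chain of components, and the hidden factor depends only on the increments and on the numbers of variables and constants. Plan existence is then PSPACE-complete. This covers, with $k=0$, all restricted problems with an acyclic causal graph or with one effect per action. When problems are classified by the links between groups of variables, the result is exact: the exponent $k$ is attained, and every class violating the hypothesis is undecidable. Decidability survives the addition of any number of Petri net resources. Finally, we obtain a bound independent of the initial state and goal for acyclic linear problems in which each action adds a constant or assigns an expression in the other variables, and compares its own variable only with constants.
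\end{abstract}

\section{Introduction}

Numeric planning is undecidable \citep{helmert}. It remains so with two numeric variables and one Boolean variable, even if conditions only compare a variable with a constant and numeric effects only add constants \citep{gnad}. Symbolic planners fix a bound $n$, ask an SMT solver for a plan with $n$ steps, and raise $n$ until they succeed. In the rolled-up encoding \citep{scala}, a step may repeat an action any number of times. The pattern encoding of \citet{patty} also chains the repeated actions along a given sequence. In their experiments, some domains are solved with bound $1$, while others need bounds that are out of reach. Their theory compares encodings with one another. It does not say which bound a problem needs, how this bound grows with the numbers in the problem, or when a planner may stop and report that there is no plan.

In this paper, we answer these questions using the causal graph. Our main results concern \emph{restricted} problems, in which conditions compare a variable with a constant and effects add or assign constants. What matters is the position in the graph of the \emph{coupled counters}, the variables incremented by an action that has another effect too.
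\begin{enumerate}
\item If each strongly connected component contains at most one coupled counter, bound $O(N^k)$ suffices to find an optimal plan or to prove that no plan exists (Theorem~\ref{thm:main}). Here $N$ bounds the constants and $k$ is the largest number of coupled counters along a chain of components, while the increments and the numbers of variables and constants are fixed. Plan existence for the whole class is PSPACE-complete, as for classical planning. The class allows any number of unbounded variables, each increased, decreased and tested for equality arbitrarily often.
\item Suppose that we prescribe which groups of variables may read each other, and how many coupled counters each group may contain. Then either the previous result applies and its exponent is attained, for every pattern of fixed length, or plan existence is undecidable (Theorem~\ref{thm:lower}).
\item Plan existence stays decidable if each component also contains any number of \emph{resources}. These are variables used as Petri net places inside their own component, which the other components may test in any way (Theorem~\ref{thm:res}).
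\end{enumerate}
We then consider linear problems with an acyclic causal graph. If each action adds a constant or assigns an expression in the other variables, and compares its own variable only with constants, one bound works for all initial states and goals (Theorem~\ref{thm:lin}). None of these restrictions can be dropped (Theorem~\ref{thm:limits}).

The closest earlier work is by \citet{shleyfman}, who study restricted problems without numeric assignments. They prove membership in PSPACE when all numeric variables are roots of the causal graph. When all numeric variables are leaves they prove decidability, and membership in PSPACE if the propositional state space has fixed size. Roots and leaves are never coupled, so both cases fall under $k=0$. To our knowledge, decidability was not known for general acyclic graphs. Other decidable fragments limit the number of variables \citep{helal25}, bound the repetitions of actions \citep{helal24}, or correspond to Petri nets \citep{dekker}.

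Our proofs also draw on work in verification. That a process only sees a subword of the behaviour of the processes it observes was exploited by \citet{atig} for acyclic networks of pushdown systems. Bounds on the number of blocks of repeated transitions are known for immediate observation Petri nets \citep{raskin}. Cancelling ascending against descending loops is a classical technique for one-counter automata \citep{valiant}.

After the preliminaries, we prove the upper and lower bounds for restricted problems. We then treat resources and linear problems, and conclude with what is left open. A running example accompanies the definitions and results.

\section{Preliminaries}

A \emph{numeric planning problem} is a tuple $\Pi=\langle V,A,I,G\rangle$. The variables in $V$ range over the integers, and Boolean variables are represented by the values $0$ and $1$. A \emph{state} gives a value to each variable, and $I$ is the initial state. A \emph{condition} is a linear equation or inequality with integer coefficients, and the goal $G$ is a propositional combination of conditions. An \emph{action} in $A$ consists of a set of conditions, its preconditions, and a nonempty set of effects $x:=\psi$ on distinct variables, where $\psi$ is a linear expression with integer coefficients. We say that the action \emph{assigns} these variables. An \emph{increment} $x\pluseq\psi$ is the effect $x:=x+\psi$, where $\psi\neq0$ does not contain $x$.

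An action is executable in the states satisfying its preconditions, and its effects are applied simultaneously. A \emph{plan} is a sequence of actions that is executable from $I$ and ends in a state satisfying $G$. Actions have costs in $\mathbb N$, and a plan is \emph{optimal} if its total cost is minimal. Numbers are written in binary unless stated otherwise.

A \emph{test} is a condition $x\le c$, $x\ge c$ or $x=c$. A problem is \emph{restricted} if all its conditions are tests and all its effects have the form $x\pluseq c$ or $x:=c$, with $c$ a constant. Rational constants and strict comparisons reduce to this form by scaling. In a restricted problem, a \emph{counter} is a variable incremented by some action. A counter is \emph{coupled} if some action increments it and has another effect, and is \emph{solitary} otherwise. The \emph{marks} are the constants occurring in tests, in effects $x:=c$ and in $I$. We write $v$ for $|V|$, $m$ for the number of marks, $N\ge1$ for a bound on their absolute values, and $\Delta\ge1$ for a bound on the absolute values of the constant increments.

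The \emph{causal graph} has vertex set $V$, and an arc from $x$ to $y\ne x$ if some action assigns $y$ and mentions $x$ in a precondition or effect. A \emph{component} is a strongly connected component of this graph. A \emph{chain} is a sequence of distinct components, each with an arc to the next. The variables assigned by an action lie in one component, to which we say that the action \emph{belongs}.

\begin{iexample}
A carrier moves between a well at position $0$ and a tank at position $N$. Its position is $x$, the Boolean variable $p$ says whether its bucket is full, and $y$ is the level of the tank. All three start at $0$, the goal is $y=N$, and the actions are
\[
\begin{array}{ll}
\ttt{rgt}:\act{x\le N-1}{x\pluseq1}, & \ttt{lft}:\act{x\ge1}{x\pluseq-1},\\[2pt]
\ttt{fill}:\act{x=0}{p:=1}, & \ttt{pour}:\act{x=N,\,p=1,\,y\le N-1}{p:=0,\,y\pluseq1}.
\end{array}
\]
The counter $x$ is solitary and $y$ is coupled. The components $\{x\}$ and $\{p,y\}$ form a chain.
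\end{iexample}

A \emph{roll} $a^j$ consists of $j\ge1$ consecutive executions of an action $a$. A \emph{pattern} $\pat$ is a finite sequence of actions, and is \emph{complete} if it contains every action. The \emph{pattern encoding with bound $n$} is a formula $\Pi^\pat_n$ which chooses a number of repetitions, possibly zero, for each position in $n$ consecutive copies of $\pat$ \citep{patty}. We need only the following of its properties.
\begin{enumerate}
\item[(P1)] Every model of $\Pi^\pat_n$ describes a plan with at most $n|\pat|$ rolls.
\item[(P2)] Suppose that $\pat$ is complete, that a plan consists of at most $n$ rolls, and that in each of its rolls $a^j$ with $j>1$ the only effect of $a$ is an increment. Then some model of $\Pi^\pat_n$ describes this plan.
\item[(P3)] If all increments are constant, $\Pi^\pat_n$ is a formula of linear integer arithmetic, of size polynomial in $n$, $|\pat|$ and the size of $\Pi$.
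\end{enumerate}
Borrowing a term from bounded model checking, we call $n$ a \emph{completeness threshold} for $\Pi$ if, for every complete pattern $\pat$, the formula $\Pi^\pat_n$ is satisfiable exactly when $\Pi$ has a plan.

\section{Thresholds for Restricted Problems}

\subsection{Solitary Counters}

While a solitary counter is far from all marks, no test can detect how often it is incremented. We use this freedom to concentrate its movement in a single roll. The first lemma is the usual exchange argument for unbounded knapsack problems.

\begin{lemma}\label{lem:exchange}
Let $c_1,\dots,c_T$ be nonzero integers with $|c_i|\le\Delta$, having costs $\gamma_1,\dots,\gamma_T\in\mathbb N$. There are $n_1,\dots,n_T\in\mathbb N$ with $\sum n_ic_i=\sum c_i$ and $\sum n_i\gamma_i\le\sum\gamma_i$ such that, after omitting at most one index, $\sum n_i|c_i|<\Delta^3$.
\end{lemma}

\begin{proof}
For each value occurring among the $c_i$, select a cheapest index having that value. Consider the vectors $(n_i)$ supported on the selected indices with $\sum n_ic_i=\sum c_i$. Counting the occurrences of each value gives one of cost at most $\sum\gamma_i$. Take the lexicographically least among those of minimum cost.

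Suppose that $n_i,n_j\ge\Delta$ with $i<j$. If $c_i$ and $c_j$ have opposite signs, subtracting $(|c_j|,|c_i|)$ from $(n_i,n_j)$ gives a lexicographically smaller vector of no greater cost. If they have the same sign, we can either add or subtract $(|c_j|,-|c_i|)$. The two changes in cost are opposite, hence both zero, and subtracting gives a lexicographically smaller vector. Both cases contradict our choice. So at most one entry reaches $\Delta$, and the others contribute at most $(\Delta-1)\cdot2(1+\dots+\Delta)<\Delta^3$.
\end{proof}

Given a finite set $C$ of integers, two integers are \emph{$C$-equivalent} if they satisfy the same tests with constants in $C$. The equivalence classes are intervals, and each element of $C$ is alone in its class.

\begin{lemma}\label{lem:walk}
Let a variable start with a value in $C$ and undergo a sequence of operations with costs in $\mathbb N$. Assume that each operation is a constant increment of absolute value at most $\Delta$, or the assignment of a value in $C$. Then we can replace each increment by a block of zero or more copies of itself, without raising the total cost, so that
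\begin{enumerate}
\item after each block or assignment, the new value is within distance $3\Delta^3$ of $C$ and is $C$-equivalent to the old value at that point; and
\item each copy starts from a value $C$-equivalent to the one from which the original increment started.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_0,\dots,y_T$ be the old values. Call a value \emph{far} if its distance from $C$ exceeds $\Delta^3$, and consider a maximal interval $[i,j]$ of indices with far values. We have $i>0$, and each of $y_i,\dots,y_j$ is produced by an increment. Hence $y_i$ is within $\Delta^3+\Delta$ of $C$. An increment between two far values cannot cross an element of $C$, so $y_i,\dots,y_j$ all lie in one equivalence class $J$.

If $j=T$ or the next operation is an assignment, delete the increments between $y_i$ and $y_j$. The value stays at $y_i\in J$ throughout the interval, and later values are unaffected.

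Otherwise, the next operation is an increment leading to a value that is not far, so $y_j$ too is within $\Delta^3+\Delta$ of $C$. Apply Lemma~\ref{lem:exchange} to the increments between $y_i$ and $y_j$. The interval still ends with value $y_j$. Values between blocks are at distance less than $\Delta^3$ from $y_i$ before the block of the omitted index, and from $y_j$ after it. They therefore lie in $J$, within $2\Delta^3+\Delta\le3\Delta^3$ of $C$. Values inside a block lie in $J$ because $J$ is an interval.

Treat all maximal intervals in this way, and leave the other operations unchanged.
\end{proof}

A plan of a restricted problem, written as a sequence of rolls, is \emph{normal} if $(i)$ every roll $a^j$ with $j>1$ increments a solitary counter; and $(ii)$ before and after each roll, every variable other than the coupled counters is within $3\Delta^3$ of a mark. At these points, such variables have at most
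\[
Q=(7m\Delta^3)^v
\]
joint values, a number that does not depend on $N$.

\begin{lemma}\label{lem:normal}
Every solvable restricted problem has a normal optimal plan.
\end{lemma}

\begin{proof}
Take an optimal plan and apply Lemma~\ref{lem:walk} to each solitary counter, with $C$ the set of marks. An increment of a solitary counter is the only effect of its action, so copying or deleting the action affects no other variable. Each action of the new sequence finds every variable at a value $C$-equivalent to the one found by its original occurrence. The same holds for the goal. The new sequence is thus a plan of no greater cost. It is normal, since variables that are not counters always hold a mark.
\end{proof}

\subsection{Coupled Counters}

A coupled counter can keep an exact count, so Lemma~\ref{lem:walk} does not apply to it. We show instead that the work of its component is linear both in $N$ and in the number of times the component is tested from outside. Linearity in the latter is essential: a quadratic estimate, iterated along a chain, would give a doubly exponential threshold. Put
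\[
E=Q\Delta,\qquad K=37E^5 .
\]

\begin{lemma}\label{lem:component}
Let $\pi$ be a normal optimal plan with the fewest rolls. Let $S$ be a component, $R$ the number of rolls of $\pi$ belonging to $S$, and $L$ the number of other rolls that test a variable of $S$. If $S$ has no coupled counter, then $R\le K(L+1)$. If it has exactly one, then $R\le KN(L+1)$.
\end{lemma}

\begin{proof}
Let $\rho_1,\dots,\rho_R$ be the rolls belonging to $S$. After $t$ of them, let $x_t$ be the value of the coupled counter $x$, or $0$ if there is none, and let $q_t$ be the joint value of the other variables of $S$. Each of the $L$ outside rolls sees $(q_t,x_t)$ for some $t$. These $L$ indices divide $[0,R]$ into $L+1$ \emph{segments}, consecutive ones sharing an endpoint.

A \emph{loop} is a pair $t<t'$ in one segment with $q_t=q_{t'}$, and its \emph{gain} is $x_{t'}-x_t$. Deleting the loop means deleting $\rho_{t+1},\dots,\rho_{t'}$, and loops are \emph{disjoint} if they have no roll in common. A deletion affects no variable outside $S$. At the remaining rolls and at the end of the plan, it can affect only $x$. So, if all remaining tests on $x$, including those in the goal, keep their truth values, we obtain a normal optimal plan with fewer rolls. This is impossible. In particular, no loop has gain $0$:
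\begin{equation}\label{eq:norepeat}
\text{no pair $(q_t,x_t)$ occurs twice in a segment.}
\end{equation}
Without a coupled counter this gives $R\le Q(L+1)$, as required. Assume from now on that $x$ exists, and put $B=N+2E^2$. By (\ref{eq:norepeat}), each segment has at most $Q(2B+1)\le7QE^2N$ indices with $|x_t|\le B$. It remains to count the others.

\emph{Excursions.} An \emph{excursion} is a maximal interval $[i,j]\subseteq[0,R]$ on which $|x_t|>B$. Since $|x_0|\le N$, we have $i>0$. None of $\rho_i,\dots,\rho_j$ assigns a constant to $x$, and by normality each changes $x$ by at most $\Delta$. Thus $x$ has constant sign on $[i,j]$, and $B<|x_i|\le B+\Delta$. By (\ref{eq:norepeat}), at most $2E$ excursions begin in a segment. Hence at most $2E+1\le3E$ excursions meet it.

Call the excursion \emph{closed} if $j<R$ and $\rho_{j+1}$ increments $x$. In that case $|x_j|\le B+\Delta$, and so $|x_j-x_i|\le\Delta$. Otherwise, either $j=R$ or $\rho_{j+1}$ assigns a constant to $x$.

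Suppose that we delete a nonempty family of disjoint loops inside the excursion, with absolute gains summing to at most $2E^2$. The remaining values of $x$ in the excursion keep their sign and still exceed $N$ in absolute value, so they satisfy the same tests. If the gains sum to zero, or if the excursion is not closed, the values after the excursion are unchanged. In these two cases, therefore, no such family exists.

\emph{Finding loops.} Let the excursion meet $h$ segments. Cut each of the $h$ intersections at an index where $x$ is minimal and at one where it is maximal. This yields at most $3h$ \emph{pieces}. Let $P$ be the sum of the positive net changes of $x$ over the pieces, and $-P'$ the sum of the negative ones. In each intersection, one piece has absolute net change equal to the maximum minus the minimum. So, by (\ref{eq:norepeat}), the excursion has at most $Q(P+P'+h)$ indices.

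A piece with net change $\delta>0$ contains $\lfloor\delta/E\rfloor$ disjoint loops with gains in $[1,E]$. To see this, list its first index and all indices at which $x$ exceeds its earlier values in the piece. From one listed index to the next, $x$ grows by an amount in $[1,\Delta]$. There are thus at least $\delta/\Delta\ge Q\lfloor\delta/E\rfloor$ such steps. Each group of $Q$ consecutive steps involves $Q+1$ listed indices, two of which have the same $q_t$ and form the required loop. Symmetrically, a piece with net change $-\delta<0$ contains $\lfloor\delta/E\rfloor$ disjoint loops with gains in $[-E,-1]$. Altogether we have at least $P/E-3h$ ascending and $P'/E-3h$ descending loops, all disjoint.

\emph{Counting.} If the excursion is not closed, none of these loops can exist. Every piece then has absolute net change less than $E$, and $P+P'\le3hE$.

If it is closed, suppose that we have $E^2$ loops of each kind. Then $E$ of them share a gain $g>0$, and $E$ share a gain $-g'<0$. Taking $g'$ of the former and $g$ of the latter gives total gain zero and total absolute gain $2gg'\le2E^2$, which we have excluded. Hence $\min(P,P')\le E^3+3hE$. Since $|P-P'|=|x_j-x_i|\le\Delta$, we get $P+P'\le9hE^3$.

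In both cases the excursion has at most $10QE^3h$ indices. The sum of $h$ over all excursions is at most $3E(L+1)$. Therefore
\[
R\le(7QE^2N+30QE^4)(L+1)\le KN(L+1).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Pi$ be a restricted problem in which every component contains at most one coupled counter. Let $k$ be the largest number of coupled counters in a chain.
\begin{enumerate}
\item If $\Pi$ is solvable, it has a normal optimal plan with at most
\[
\tau=v(vK)^v\,N^k=(2m\Delta)^{O(v^2)}\,N^k
\]
rolls. In particular, $\tau$ is a completeness threshold for $\Pi$.
\item For the class of all such problems, plan existence is PSPACE-complete, with or without a given limit on the cost.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:normal} we can take $\pi$ as in Lemma~\ref{lem:component}. For a component $S$, let $R_S$ be its number of rolls and $\varepsilon_S\in\{0,1\}$ its number of coupled counters. Let $\ell_S$ and $k_S$ be the largest numbers of components and of coupled counters, respectively, in a chain starting at $S$. An outside action that tests $S$ belongs to a successor $S'$ of $S$. Hence
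\[
R_S\le KN^{\varepsilon_S}\Big(1+\sum_{S'}R_{S'}\Big).
\]
There are fewer than $v$ successors, each with $\ell_{S'}<\ell_S$ and $k_{S'}\le k_S-\varepsilon_S$. Induction on $\ell_S$ gives $R_S\le(vK)^{\ell_S}N^{k_S}$. Summing over the components bounds the number of rolls by $\tau$, and (P1) and (P2) make $\tau$ a completeness threshold.

For the second claim, guess at most $\tau$ rolls one at a time, storing only the state, the cost and the number of rolls so far. In a normal plan, a roll of length greater than $1$ repeats a single increment at most $2N+6\Delta^3$ times. Since tests define intervals, it suffices to check the preconditions of its first and last executions. All stored numbers have polynomially many bits, so the problem is in NPSPACE${}={}$PSPACE. Hardness holds already without counters \citep{bylander}.
\end{proof}

If every action has one effect, there are no coupled counters. This includes all acyclic causal graphs, because two effects create a cycle. Classical planning with acyclic causal graphs is PSPACE-hard \citep{jonsson}, and we obtain the following.

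\begin{corollary}\label{cor:unary}
Plan existence is PSPACE-complete for restricted problems with one effect per action, and for restricted problems with an acyclic causal graph. These problems have a completeness threshold that depends only on $v$, $m$ and $\Delta$.
\end{corollary}

\begin{rexample}
Here $k=1$. The tank is filled by repeating $\ttt{fill};\ttt{rgt}^N;\ttt{pour};\ttt{lft}^N$, and every plan has at least $N$ rolls and $N^2$ actions. Now replace the bucket by a hose, removing the effect $p:=0$ from \ttt{pour}. The graph becomes acyclic, and the three rolls $\ttt{fill};\ttt{rgt}^N;\ttt{pour}^N$ suffice for every $N$.
\end{rexample}

\subsection{Matching Lower Bounds}

An \emph{architecture} is a nonempty finite digraph $H$ in which each vertex $u$ has a weight $w(u)\in\mathbb N$. A restricted problem \emph{fits} $H$ if its variables can be divided into possibly empty groups $V_u$, one for each vertex, so that
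\begin{enumerate}
\item $V_u$ contains at most $w(u)$ coupled counters; and
\item each action assigns variables of a single group $V_u$, and tests only $V_u$ and the groups of vertices with an arc to $u$.
\end{enumerate}
Components and chains of $H$ are defined as before. Their weight is the total weight of their vertices.

\begin{theorem}\label{thm:lower}
Let $H$ be an architecture.
\begin{enumerate}
\item Assume that every component of $H$ has weight at most $1$, and let $k$ be the largest weight of a chain. Then every problem fitting $H$ has the completeness threshold $v(vK)^vN^k$. Conversely, for every $N\ge2$ some solvable problem $\Pi$ fitting $H$ has $\Pi^\pat_n$ unsatisfiable whenever $n|\pat|<N^k$. Its marks lie in $\{0,1,N\}$, it has $\Delta=1$, and its numbers of variables and actions depend only on $H$.
\item Otherwise, plan existence is undecidable for the problems fitting $H$, and no completeness threshold can be computed for them.
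\end{enumerate}
\end{theorem}

\begin{proof}
1. Each component of a problem fitting $H$ lies within the groups of one component of $H$, so it has at most one coupled counter. Each chain of the problem lies within the groups of one chain of $H$. Theorem~\ref{thm:main} gives the threshold.

For the converse, take a walk $u_1,\dots,u_\ell$ in $H$ that visits $k$ distinct vertices of weight $1$, and designate one position of the walk for each of them. Put a Boolean variable $b_0$ in $V_{u_1}$, with two actions that set it freely. For each position $i$, put a Boolean variable $b_i$ in $V_{u_i}$. If $i$ is not designated, add the actions $\act{b_{i-1}=\beta}{b_i:=\beta}$ for $\beta\in\{0,1\}$. If it is, also put a Boolean variable $e_i$ and a counter $x_i$ in $V_{u_i}$, and add, for $\beta\in\{0,1\}$,
\[
\act{b_{i-1}=\beta,\ e_i=1-\beta}{e_i:=\beta,\ x_i\pluseq1},\qquad
\act{x_i=N}{x_i:=0,\ b_i:=\beta}.
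\]
All variables start at $0$, and the goal is $b_\ell=1$. We obtain a plan by repeatedly flipping $b_0$ and propagating each flip as far as possible. In any plan, $b_{i-1}$ changes at least as often as $b_i$, and at least $N$ times as often if $i$ is designated. So $b_0$ changes at least $N^k$ times. A roll changes $b_0$ at most once, and the claim follows from (P1).

2. We simulate a two-counter machine started with both counters at $0$, whose halting problem is undecidable \citep{minsky}. In a component of weight at least $2$, choose a cyclic sequence $u_0,\dots,u_{\ell-1}$, with $\ell\ge2$, in which each vertex equals the next or has an arc to it. We can choose it so that the weights permit one counter at position $0$ and the other at a second position. Each position $i$ has, in $V_{u_i}$, a Boolean variable $b_i$ and a variable $p_i$ holding an instruction number. Initially $b_i=0$ and $p_i$ is the first instruction.

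Position $i>0$ is \emph{active} if $b_i\ne b_{i-1}$, and position $0$ is active if $b_0=b_{\ell-1}$. The actions of position $i$ require it to be active, flip $b_i$, and read the instruction at the preceding position. If this instruction addresses a counter held at position $i$, they execute it and write the next instruction to $p_i$. Otherwise they copy it to $p_i$. With one action for each case, only tests and constant effects are needed. Exactly one position is active at any time, and each action passes this role to the next position. Hence the goal ``$p_0$ is the halting instruction'' is reachable exactly when the machine halts. By (P3), a computable threshold would decide this.
\end{proof}

A good pattern can thus save a large factor in the bound, but no pattern whose length is independent of $N$ lowers the exponent of an architecture.

\section{Resources and Linear Problems}

\subsection{Resources}

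Coupled counters often represent stocks that are produced and consumed. In a restricted problem, we call a coupled counter $x$ a \emph{resource} if
\begin{enumerate}
\item $I(x)\ge0$, and $x$ is never assigned a constant;
\item each action that decreases $x$ by $c$ has a precondition $x\ge c'$ with $c'\ge c$; and
\item the actions belonging to the component of $x$ test it only by lower bounds.
\end{enumerate}
The goal and the actions of other components may apply any test to $x$.

\begin{rexample}
Let $z\ge0$ be the water in the well, and give \ttt{fill} the precondition $z\ge1$ and the effect $z\pluseq-1$. Add an action that raises an alarm when $z=0$. Now $y$ and $z$ are coupled counters in the same component, but $z$ is a resource, because the alarm lies in another component.
\end{rexample}

We use two published results. First, in every infinite sequence of words over a finite alphabet, some word is a subword (a subsequence) of a later one \citep{higman}. Second, reachability of a given configuration is decidable for finite automata with counters over $\mathbb N$ that can be incremented and decremented, one of which can also be tested for zero \citep{reinhardt,bonnet}. Our way of computing minimal words follows the idea of \citet{valk}.

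\begin{theorem}\label{thm:res}
Plan existence is decidable for restricted problems in which every component contains at most one coupled counter that is not a resource.
\end{theorem}

\begin{proof}
Number the components $S_1,\dots,S_h$ so that arcs between components lead to higher indices. We keep this partition throughout.

We first remove the solitary counters. Let $Y$ be the finite set of integers within $3\Delta^3$ of a mark, and let $a$ increment a solitary counter $y$ by $c$. Replace $a$ by one action for each pair $u,u+jc\in Y$ such that $j\ge1$ and both $u$ and $u+(j-1)c$ pass the tests of $a$ on $y$. This action has the preconditions of $a$ together with $y=u$, and the effect $y:=u+jc$. By Lemma~\ref{lem:normal}, solvability is preserved. Every variable other than the coupled counters now has finitely many possible values.

By treating disjuncts separately, we may assume that the goal is a conjunction of tests. Regard it as a dummy action $g$ without effects. Let $\Sigma_i$ consist of $g$ and the actions belonging to $S_i,\dots,S_h$. Let $W_i$ be the set of words over $\Sigma_i$ that contain $g$ exactly once, at the end, and are executable when tests on $S_1,\dots,S_{i-1}$ are ignored. A \emph{basis} of $W_i$ is a finite set $F_i\subseteq W_i$ such that every word of $W_i$ has a subword in $F_i$. The problem is solvable exactly when a basis of $W_1$ is nonempty. We start from $F_{h+1}=\{g\}$ and show how to compute $F_i$ from $F_{i+1}$.

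Let $U$ be the set of words in $W_i$ whose restriction to $\Sigma_{i+1}$ lies in $F_{i+1}$. Every word of $W_i$ has a subword in $U$. Indeed, its restriction lies in $W_{i+1}$, so we can delete letters of $\Sigma_{i+1}$ until the restriction lies in $F_{i+1}$. This does not change the values of $S_i$, and the actions of $S_i$ do not test later components. The resulting word is therefore still in $W_i$.

Next, given a regular language $X$, we can decide whether $U\cap X\neq\emptyset$. For each $f\in F_{i+1}$, we build a counter automaton that guesses a word ending in $g$ with restriction $f$, and checks all tests on $S_i$.
\begin{itemize}
\item Its control stores the position in $f$, the state of an automaton for $X$, and the finite-valued variables of $S_i$.
\item If $S_i$ has a coupled counter that is not a resource, its sign is kept in the control and its absolute value in the counter with zero tests. Its tests and effects are simulated by unit steps and zero tests.
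\item Each resource of $S_i$ is an ordinary counter. The actions of $S_i$ test it by subtracting a constant and adding it back.
\item For each position of $f$ and each resource of $S_i$, a further counter follows the resource until that position is read, and is then frozen.
\end{itemize}
After reading $g$ with the automaton for $X$ accepting, we subtract from each frozen counter a guessed number that passes the tests of the corresponding letter on that resource. These numbers form an interval, so a finite control can do this. All other counters may be decreased freely. The final control state is reachable with all counters at zero exactly when $U\cap X$ contains a word with restriction $f$.

Now start with $F_i=\emptyset$. The words with no subword in $F_i$ form a regular language $X$. As long as $U\cap X\ne\emptyset$, find one of its words by enumeration and add it to $F_i$. No added word has an earlier one as a subword, so the process stops by Higman's lemma. At that point $F_i$ is a basis of $W_i$.
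\end{proof}

The boundary of decidability in Theorem~\ref{thm:lower} therefore stays the same if resources are not counted in the weights. The class now contains Petri net reachability, and the quantitative bounds of Theorem~\ref{thm:main} are not claimed for it.

\subsection{Linear Problems}

In an acyclic causal graph, each action assigns a single variable. We call a problem \emph{layered} if its causal graph is acyclic and, for each action assigning a variable $x$,
\begin{enumerate}
\item the effect is $x\pluseq c$ with $c$ a constant, or $x:=\psi$ with $x$ not occurring in $\psi$; and
\item every precondition that mentions $x$ is a test.
\end{enumerate}
The other preconditions and the goal may use arbitrary linear conditions.

\begin{theorem}\label{thm:lin}
Let $\Pi$ be layered. Let $d$ be the largest number of variables on a path of its causal graph, $m'$ the number of constants in the tests of its actions, and $K'=7(m'+|A|+2)\Delta^3$. If $\Pi$ is solvable, it has an optimal plan with at most $v(vK')^d$ rolls, and this number is a completeness threshold, whatever $I$ and $G$ are. Plan existence for layered problems is in NEXPTIME. It is NP-complete if $d$ is fixed and increments are written in unary.
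\end{theorem}

\begin{proof}
Take an optimal plan and process the variables in reverse topological order. When processing $x$, we only copy or delete actions assigning $x$. We preserve the value of $x$ at the end of the plan and at each roll that mentions $x$ without assigning it. Such rolls assign successors of $x$, which have already been processed. If there are $L$ of them, they divide the plan into $L+1$ segments, which we treat separately.

Suppose that an action $a$ with effect $x:=\psi$, where $x$ does not occur in $\psi$, appears twice in a segment. Delete all actions assigning $x$ from the first occurrence up to, but excluding, the second. At the second occurrence, $x$ now has the value it had before the first, so it passes the tests of $a$. The other preconditions of $a$ and the value of $\psi$ are unchanged, and so are all later values of $x$. By repeating this, we may assume that the segment contains at most $|A|$ such assignments.

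Let $C$ consist of the $m'$ test constants, the values these assignments give to $x$, and the values of $x$ at the two ends of the segment. Apply Lemma~\ref{lem:walk}. All tests on $x$ still hold, and the last value is preserved because it lies in $C$. Before and after its rolls, $x$ now takes at most $|C|(6\Delta^3+1)\le K'$ values. Whenever one of these values repeats, delete the rolls assigning $x$ between the two occurrences. Fewer than $K'$ such rolls remain in the segment. They stand at their original positions, so their preconditions on other variables still hold.

The number $R_x$ of rolls assigning $x$ thus satisfies $R_x\le K'(1+\sum_yR_y)$, where $y$ ranges over the successors of $x$. By induction, $R_x\le(vK')^d$. The cost has not increased and only increments are repeated, so (P1) and (P2) give the threshold. The complexity bounds follow from (P3), since satisfiability in linear integer arithmetic is in NP. The problem is NP-hard because the goal may be any propositional formula.
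\end{proof}

Each restriction in the definition of layered problems is needed for this theorem.

\begin{theorem}\label{thm:limits}
Keep the causal graph acyclic, and relax the definition of layered problems in one of the following ways.
\begin{enumerate}
\item If all linear preconditions are allowed, plan existence is undecidable.
\item If the effect $x:=2x$ is allowed, plan existence is undecidable.
\item If increments $x\pluseq y$ are allowed, there is a fixed set of actions for which the least number of rolls in a plan is unbounded as $I$ and $G$ vary.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Take a two-counter machine in the following form: each transition joins two different control states and adds constants to the counters, the counters must stay nonnegative, and some control states require a given counter to be zero. For each transition $j$, introduce a variable $r_j$ with an action $r_j\pluseq1$ without preconditions. The counters are linear expressions in the $r_j$. So is, for each control state $q$, the expression $\chi_q$ counting the transitions into $q$ minus those out of $q$, plus $1$ if $q$ is initial. Put $\sigma=\sum_jr_j$.

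Add a variable $z$ and, for each $q$, an action $z\pluseq1$. Its preconditions are $z=\sigma$, $\chi_q=1$, $\chi_{q'}=0$ for $q'\ne q$, nonnegativity of the counters, and the requirement of $q$, if any. All variables start at $0$, and the goal is $z=\sigma+1\wedge\chi_{\mathrm{halt}}=1$. All arcs of the causal graph lead to $z$. A plan must increment $z$ at every value taken by $\sigma$, so every intermediate vector $(r_j)$ is checked. Moreover, a transition keeps $(\chi_q)$ a unit vector only if it leaves the current control state. Plans therefore correspond to halting runs.

2. Write $a\mid_2b$ if $b=2^ea$ for some $e\in\mathbb N$. The positive existential theory of $(\mathbb N;0,1,+,\mid_2)$ is undecidable \citep{pheidas}. Take a formula of this theory in which $\mid_2$ is applied only to variables. Its variables $y_i$ start at $0$ and can be incremented by $1$ while a Boolean variable $p$, initially $0$, has not been set to $1$. No action resets $p$. For each atom $y_i\mid_2y_j$, add a variable $u$, initially $-1$, with the actions $\act{p=1}{u:=y_i}$ and $\act{}{u:=2u}$. The nonnegative values with which $u$ can end are exactly the numbers $2^ey_i$, for the final value of $y_i$. As the goal, take the formula with each such atom replaced by $u=y_j$.

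3. Use a variable $w$ that is never assigned, and the actions
\[
\begin{array}{c}
\act{}{s\pluseq1},\qquad \act{}{y:=0},\qquad \act{}{y\pluseq s},\\[2pt]
\act{y=0}{t:=s},\qquad \act{t=s,\ y=w}{z\pluseq s}.
\end{array}
\]
Given $n$, choose primes $p_1<\dots<p_n<p_1^2$; they exist by Bertrand's postulate once $p_1>2^n$. Start with $w=p_1\cdots p_n$, $s=t=w/p_n$ and $y=z=0$. Let the goal be $z=\sum_iw/p_i$. It can be reached by raising $s$ through $w/p_n,\dots,w/p_1$ and adding each of these values to $z$ once.

Whenever the last action is executed, $s$ has not changed since $t$ received its value, and $y$ was $0$ at that time. Hence $s$ divides $y=w$. Since $w/s\le p_n<p_1^2$, the value of $s$ is $w$ or some $w/p_i$. Among these, only $w/p_i$ is not divisible by $p_i$, and the goal value is not divisible by $p_i$. All $n$ values $w/p_i$ must therefore be added to $z$, which takes $n$ rolls.
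\end{proof}

\section{Conclusions}

We gave completeness thresholds that turn pattern planning into a decision procedure, and that preserve optimal plans, for restricted problems with at most one coupled counter per component and for layered linear problems. For every architecture of restricted problems, the required bound either grows as an explicit power of $N$ or cannot be bounded by a computable function. The factor in front of this power is large, and we made no attempt to optimize it.

Two questions remain open. Theorem~\ref{thm:lower} classifies architectures, whose groups may contain additional variables. It does not classify single causal graphs on a fixed set of variables, some of which may be decidable despite having two coupled counters in a component. Also, Theorem~\ref{thm:limits} rules out a threshold independent of $I$ and $G$ once layered problems may use increments $x\pluseq\psi$, but we do not know whether plan existence is then decidable.

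\end{document}
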